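\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\ER}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ex}{ex}

\title{\textbf{The Price of Hallucination: A Scaling Law for Test-Time Search with Unreliable Prior Knowledge}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that retrieves or verifies facts at test time is guided by prior knowledge that is partly wrong. Blum, Hsu, Rashtchian and Saless model such reasoning as path finding in a hidden random graph on $n$ vertices. They show that an error-free prior with a giant component cuts the number of queries from about $\sqrt n$ to a constant. We determine the cost when the prior makes mistakes. The prior may be obtained by passing each potential edge independently through an arbitrary noisy channel, provided its nearly certain edges are too sparse to form a giant component. Let $\rho$ be the posterior probability that a given pair is a true edge, and let $\beta$ solve $n\,\E[\rho^\beta]=1$. When the true graph has polylogarithmic degree, we prove that finding a path takes $\widetilde\Theta(n^{1/(1+\beta)})$ queries. We also determine the best success probability at every budget and the cost of connecting $M$ vertices, up to polylogarithmic factors. For a prior of constant degree $d$ and constant precision $r\in(1/d,1)$, the exponent is $\log(1/r)/\log(d/r)$. Any constant hallucination rate thus replaces the constant-query phase by a power law. The lower bound holds for all adaptive algorithms, even those that see the whole prior, guess edges, and pay nothing for negative answers.
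\end{abstract}

\section{Introduction}

A Large Language Model (LLM) that faces a multi-step question has two sources of facts. It can recall what it absorbed in pre-training, or it can call a retriever or a verifier at test time. Recall is free but unreliable: models assert false facts, and calibration alone can force them to do so \cite{KV}. Test-time calls are more reliable, but each has a cost. We would like to know the rate of exchange between the two.

Blum, Hsu, Rashtchian and Saless \cite{BHRS} turned this into a question about sublinear graph algorithms. True facts are the edges of a hidden graph $G^*$, the model holds a prior graph $G$, and an answer is a path in $G^*$ between given vertices $s$ and $t$. For Erd\H{o}s--R\'enyi $G^*$ and a random subgraph $G$, they found a phase transition. About $\sqrt n$ queries are needed when $G$ has only small components, and $O(1)$ suffice when $G$ has large constant average degree. These results assume that every edge of $G$ is true. For unreliable priors, they propose returning several disjoint routes, or verifying candidate paths one after another. They give no lower bound that accounts for the errors. It remained open whether a few false facts cost a little extra verification, or whether they destroy the easy phase.

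We show that they destroy it, and we find the law that takes its place. A single number, computed from the distribution of the model's confidence, determines the query complexity.

\subsection{A Graph-theoretic Model of Unreliable Knowledge}

We keep the ground truth $G^*\sim\ER(n,p)$ and the oracles of \cite{BHRS}. For each pair of vertices, pre-training leaves the model with an independent signal about whether that pair is an edge. We place no restriction on the form of the signal. It could be one bit, subject to both omissions and hallucinations. It could also be a count of mentions in a noisy corpus, or a real-valued score. All that matters is the resulting \emph{confidence} $\rho\in[0,1]$, the posterior probability that the pair is an edge. We define the \emph{knowledge exponent} $\beta$ of the prior by
\begin{equation}\label{eq:beta}
n\,\E[\rho^\beta]=1 .
\end{equation}
When $G^*$ is sparse, a useless prior has $\beta\approx1$. Better priors have larger $\beta$. We assume that the pairs of which the model is nearly certain have average degree below one (Definition~\ref{def:fallible}), and we call such priors \emph{fallible}. The constant-query priors of \cite{BHRS} are not fallible and correspond to $\beta=\infty$.

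\subsection{Main Results}

\begin{table}[h]
\centering
\caption{Query complexity in $G^*\sim\ER(n,p)$ with polylogarithmic $np$. Here $d$ is the average degree of the prior graph and $r$ is the fraction of its edges that are true. Our upper bounds use only the retrieval oracle. Our lower bounds allow retrieval, verification and guessing.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Problem} & \textbf{Prior} & \textbf{Queries} & \textbf{Reference}\\
\midrule
$s$--$t$ path & $r=1$, constant $d<1$ & $\widetilde\Omega(\sqrt n)$ & \cite{BHRS}\\
$s$--$t$ path & $r=1$, large constant $d$ & $O(1)$ & \cite{BHRS}\\
\midrule
$s$--$t$ path & any fallible prior & $\widetilde\Theta(n^{1/(1+\beta)})$ & Thm.~\ref{thm:main}\\
Steiner tree, $M$ terminals & any fallible prior & $\widetilde\Theta(M^{\beta/(1+\beta)}n^{1/(1+\beta)})$ & Thm.~\ref{thm:main}\\
$s$--$t$ path & constant $r<1$, $dr\le1$ & $\widetilde\Theta(\sqrt n)$ & Cor.~\ref{cor:hall}\\
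$s$--$t$ path & constant $r<1$, $dr>1$ & $\widetilde\Theta(n^{\log(1/r)/\log(d/r)})$ & Cor.~\ref{cor:hall}\\
\bottomrule
\end{tabular}
\end{table}

Our central result is a test-time scaling law (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For every fallible prior, and up to polylogarithmic factors, the best probability of finding an $s$--$t$ path with $q$ queries is
\[
\min\Big\{1,\ q\,(q/n)^{1/\beta}\Big\}.
\]
Table~\ref{tab:results} lists the resulting query bounds. We point out three consequences.

\textbf{The easy phase is fragile.} Fix the amount of true knowledge at any constant average degree above the giant-component threshold. If a constant fraction of the prior is false, however small, then $n^{\Omega(1)}$ queries are needed. The threshold still matters, but the exponent no longer jumps from $1/2$ to $0$ there. It only begins a continuous decline.

\textbf{Confidence scores change the exponent.} A prior of average degree $4$ in which half of the edges are true needs $\widetilde\Theta(n^{1/3})$ queries. Suppose the model can also sort these same edges into two equal classes, of precision $0.9$ and $0.1$. Then $\beta\approx6.58$, and the cost falls to about $n^{0.132}$.

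\textbf{Work can be shared between questions.} Connecting $M$ vertices costs $\widetilde\Theta((n/M)^{1/(1+\beta)})$ queries per vertex. For fallible priors, this answers the question in \cite[Appendix~B]{BHRS} about the tight complexity of finding a tree through $M$ given vertices.

The main technical contribution is the lower bound. The birthday arguments of \cite{AGJL,BHRS} rely on each revealed edge leading to an unpredictable place. That fails for a dense noisy prior. The algorithm sees a giant network of likely edges in advance, and it can plan its queries with the whole network in view. We introduce a potential function that measures progress along all routes at once, however they overlap. Supermodularity shows that a query cannot increase this potential in expectation, apart from a small boundary term.

\subsection{Related Work}

The closest work is \cite{BHRS}, from which we take the problem, the oracles and the bidirectional form of our algorithm. Its generate-then-verify strategy costs $O(c/r^c)$ queries given a supply of candidate paths of length $c$. At the typical distance $c\approx\log_d n$ this is about $n^{\log(1/r)/\log d}$, which our results show to be polynomially suboptimal. With no prior, Alon, Gr{\o}nlund, J{\o}rgensen and Larsen \cite{AGJL} show that about $\sqrt n$ edges must be explored. Ferber, Krivelevich, Sudakov and Vieira \cite{FKSV} study the number of pair queries needed to find a long path, also with no prior.

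Verifying the edges of a noisy prior is a form of routing in a faulty network, a problem studied by Angel, Benjamini, Ofek and Wieder \cite{ABOW}. Their general lower-bound method applies to \emph{local} algorithms, which probe only edges already reached from $s$. They show that unrestricted algorithms can be exponentially faster, settle the unrestricted case for the complete graph, and ask for more hardness results against such algorithms. Remark~\ref{rem:routing} gives one for sparse random networks. Haghtalab et al.\ \cite{HMPSS} prove worst-case bounds of order $n/r$ for finding a shortest path in a known multigraph whose edges survive with probability $r$.

Our proofs use several older ideas. Equation \eqref{eq:beta} defines the Malthusian parameter of first passage percolation with weights $\log(1/\rho)$, which governs typical distances \cite{BHH}. Maximizing a one-parameter family of supermodular functions is the basis of principal partitions and network strength \cite{Cun,Fuj}, and partitions of matroids have been used for non-adaptive reliability bounds \cite{Pol}. Our rigid sets are weighted relatives of the rigid extensions of Shelah and Spencer \cite{SS}. Counting sparse subgraphs through their kernels is standard \cite{JLR}. To our knowledge, the potential function and its use against adaptive algorithms are new.

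\section{Preliminaries}\label{sec:prelim}

Let $V=[n]$ and $G^*=(V,E^*)\sim\ER(n,p)$. Write $D=np$ and assume $D\ge20\log n$, where logarithms are natural. A \emph{pair} is a two-element subset of $V$, and it is \emph{true} if it lies in $E^*$. A set $R$ of $M\ge2$ \emph{terminals} is fixed in advance. An algorithm \emph{succeeds} if it outputs a set of true pairs that connects all the terminals. The case $R=\{s,t\}$ is the $s$--$t$ path problem.

\subsection{Unreliable Priors and Test-Time Oracles}

\begin{definition}[Memoryless Prior]
A memoryless prior is specified by two distributions $P_0,P_1$ on a common space, which may depend on $n$. Independently for each pair $f$, the algorithm receives a signal $\sigma_f$, drawn from $P_1$ if $f$ is true and from $P_0$ otherwise. The \emph{confidence} of $f$ is $\rho_f=\Pr[f\in E^*\mid\sigma_f]$, and its \emph{weight} is $w_f=\log(1/\rho_f)\in[0,\infty]$.
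\end{definition}

The confidences are independent copies of a variable $\rho$ with mean $p$. Given all the signals, the pairs are true independently with probabilities $\rho_f$. We may therefore regard the confidences themselves as the prior. The algorithm can read all of them for free.

\begin{definition}[Fallible Prior]\label{def:fallible}
For $\delta\in(0,1/2]$, a memoryless prior is \emph{$\delta$-fallible} if $n\,\Pr[\rho>1-\delta]\le1-\delta$.
\end{definition}

For such a prior, the function $x\mapsto n\E[\rho^x]$ is continuous and strictly decreasing on $[1,\infty)$. It equals $D>1$ at $x=1$ and has limit at most $1-\delta$. Hence \eqref{eq:beta} has a unique solution $\beta>1$.

We use three oracles, the first two from \cite{BHRS}. The \emph{retrieval oracle} returns a uniformly random neighbor of a given vertex in $G^*$, or $\bot$ if there is none. The \emph{verifier oracle} says whether a given pair is true. The \emph{neighborhood oracle} returns all neighbors of a given vertex, so it can simulate either of the others. Since the prior cannot be trusted, we call an algorithm \emph{grounded} only if every edge it outputs was confirmed by an oracle.

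\subsection{Asymptotic Notation}

From now on the prior is $\delta$-fallible with knowledge exponent $\beta$, and we put
\[
\Lambda=D/\delta .
\]
We assume that $n$ exceeds an absolute constant. The letter $C$ and all implied constants in $\Lambda^{O(1)}$ are absolute, so our bounds are uniform over priors. The main case is that $D$ and $1/\delta$ are polylogarithmic in $n$. The symbols $\widetilde\Theta$ and $\widetilde\Omega$ hide polylogarithmic factors. We write $x_+=\max\{x,0\}$, and $c(F)=\sum_{f\in F}c_f$ for a function $c$ on pairs.

By \eqref{eq:beta}, the formula $\nu(I)=n\,\E[\rho^\beta\one\{\log(1/\rho)\in I\}]$ defines a probability measure on $[0,\infty)$. It satisfies
\begin{equation}\label{eq:tilt}
\nu([\delta,\infty))\ge\delta
\qquad\text{and}\qquad
\int e^{(\beta-1)x}\,d\nu(x)=D .
\end{equation}
The inequality holds because $\log(1/\rho)<\delta$ implies $\rho>1-\delta$. The identity restates $n\E[\rho]=D$.

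\section{Lower Bounds}\label{sec:lower}

The following bound places no limit on computation, on where the queries are made, or on guessing.

\begin{theorem}\label{thm:lower}
Let $q\ge M\ge2$. Any randomized algorithm that sees the prior and makes at most $q$ retrieval, verifier or neighborhood queries succeeds with probability at most
\[
\Lambda^{C}\,\frac qM\Big(\frac qn\Big)^{1/\beta}.
\]
The same bound holds for an algorithm that may call the verifier any number of times, but must stop once it has received $q$ \textsc{yes} answers.
\end{theorem}

We describe the idea here and give the proof in Appendix~\ref{app:lower}.

\textbf{Measuring Progress.} We record the algorithm's knowledge as a \emph{cost function} $c$. A pair has cost $0$ if it is known to be true, cost $\infty$ if it is known to be false, and cost $w_f$ otherwise. A set $F$ of pairs is then entirely true with conditional probability $e^{-c(F)}$. Let $V(F)$ be the set of vertices that $F$ touches, and define the \emph{excess}
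\[
\ex(F)=|F|-|V(F)\setminus R| .
\]
A tree through all the terminals has excess $M-1$. For cutoffs $N$ and $L$, define
\begin{equation}\label{eq:potential}
g_{c,\lambda}(F)=\lambda\ex(F)-c(F),\qquad
\Gamma_c(\lambda)=\max_{|F|\le N}g_{c,\lambda}(F),\qquad
\Psi(c)=\int_0^Le^{-\lambda}\,\Gamma_c(\lambda)\,d\lambda .
\end{equation}
To see what $\Psi$ measures, drop the cutoffs and suppose that the pairs of finite cost form internally disjoint $s$--$t$ paths, with costs $c_1,c_2,\dots$. Then $\Gamma_c(\lambda)=\sum_i(\lambda-c_i)_+$ and $\Psi(c)=\sum_ie^{-c_i}$. This is the expected number of true paths, which is a martingale. We show that overlaps between routes can only push the expected change of $\Psi$ down. The only positive drift comes from the cutoff at $L$, and it is about $e^{-L}$ per true edge found.

\textbf{Choosing the Cutoffs.} We take $N$ slightly larger than $q$. A counting argument shows that sets of at most $N$ pairs have weight at least about $\beta^{-1}\log(n/N)$ per unit of excess, up to an additive error. We take $L$ just below this value, so that $e^{-L}\approx(q/n)^{1/\beta}$. The size constraint in \eqref{eq:potential} is then never tight, whichever $q$ pairs have been confirmed. The potential starts at about $Me^{-L}$ at most, and it gains about $qe^{-L}$ in expectation. A successful algorithm has to raise it to order $M$.

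\section{Upper Bounds: An Optimal Test-Time Algorithm}\label{sec:upper}

\subsection{Expand First, Then Follow the Prior}

The prior connects $s$ to $t$ only by long chains, and these are unlikely to be true. Between two large sets it offers much better chains. Algorithm~\ref{alg:ev} therefore spends part of its budget on growing confirmed sets around $s$ and $t$, and only then consults the prior.

A rough count explains the parameters. About $z^{-\beta}$ chains of confidence at least $z$ leave a typical vertex. Two sets of size $q$ are thus joined by about $q^2z^{-\beta}/n$ such chains. We can afford to check $q$ of them, which gives $z=(q/n)^{1/\beta}$, and we expect $qz$ of them to be true.

Set $k=\lceil2\delta^{-2}\log n\rceil\le\Lambda^2$. We state the algorithm with neighborhood queries. Each can be simulated by $O(D\log n)$ retrieval queries (Lemma~\ref{lem:facts}).

\begin{algorithm}[h]
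\caption{Expand and Verify}\label{alg:ev}
\begin{algorithmic}[1]
\Require Endpoints $s,t$, the prior, and integers $1\le a\le b\le n/(100k^3)$.
\State Run breadth-first search in $G^*$ from $s$ until $a$ vertices have been queried, and from $t$ until $b$ vertices have been queried. Let $U$ be the set of queried vertices.
\State If the two searches discovered a common vertex, return the resulting path.
\State Let $S$ be the first $a$ discovered but unqueried vertices of the search from $s$. Let $T$ be the first $b$ such vertices of the search from $t$. Fail if there are too few.
\State A \emph{route} is a simple path of at most $k$ pairs from $S$ to $T$ with no interior vertex in $S\cup T\cup U$. It is \emph{plausible} if it is a single pair, or if the product of its confidences is at least $(b/n)^{1/\beta}$.
\State Query every vertex of $S$ and every interior vertex of every plausible route.
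\State Return an $s$--$t$ path made of confirmed edges, if there is one.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are grounded algorithms, using only the retrieval oracle, with the following guarantees.
\begin{enumerate}
\item[(a)] For every $q\ge1$, an $s$--$t$ path can be found with at most $\Lambda^Cq$ queries and success probability at least $\frac15\min\{1,\,q(q/n)^{1/\beta}\}$.
\item[(b)] For $2\le M\le n$, the $M$ terminals can be connected with at most $\Lambda^CM^{\beta/(1+\beta)}n^{1/(1+\beta)}$ queries and success probability $1-o(1)$.
\end{enumerate}
\end{theorem}

For part (b), we grow one large set around a single terminal and connect a smaller set around each other terminal to it. The proof is in Appendix~\ref{app:upper}. Together with Theorem~\ref{thm:lower}, this gives the query complexity.

\begin{theorem}\label{thm:main}
Let $Q_M$ be the least positive integer $q$ such that some algorithm making at most $q$ queries connects $M$ terminals with probability at least $2/3$. For every $\delta$-fallible prior and all $2\le M\le n$,
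\[
\Lambda^{-C}\,M^{\frac{\beta}{1+\beta}}\,n^{\frac1{1+\beta}}\ \le\ Q_M\ \le\ \Lambda^{C}\,M^{\frac{\beta}{1+\beta}}\,n^{\frac1{1+\beta}} .
\]
This holds with the retrieval oracle alone or with all three oracles, and for grounded or general algorithms.
\end{theorem}

The short deduction is in Appendix~\ref{app:main}.

\subsection{Incomplete and Hallucinating Priors}

We now specialize to a prior graph $G$. It contains each true pair with probability $\eta>0$, as in \cite{BHRS}, and also each false pair with probability $\xi$. Its degree parameter and its precision are
\[
d=n\big(p\eta+(1-p)\xi\big)\qquad\text{and}\qquad r=np\eta/d .
\]
Thus $dr=np\eta$, and $dr=1$ is the threshold for a giant component of correct knowledge.

\begin{corollary}\label{cor:hall}
Suppose that $D$ and $1/(1-r)$ are at most polylogarithmic in $n$, and that $d\le n/2$. Then $Q_2=\widetilde\Theta(n^\theta)$, where
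\[
\theta=\frac12\quad\text{if }dr\le1,\qquad\qquad
\theta=\frac{\log(1/r)}{\log(d/r)}=\frac{\log(1/r)}{\log(np\eta)+2\log(1/r)}\quad\text{if }dr>1 .
\]
\end{corollary}

The proof is in Appendix~\ref{app:hall}. In the range of the corollary, and for constant $np\eta>1$, polylogarithmically many queries suffice if and only if the hallucination rate $1-r$ is $O(\log\log n/\log n)$. Even a prior that contains \emph{every} true edge needs $\exp(\Theta(\log n/\log\log n))$ queries when $r\in(0,1)$ is constant.

\begin{remark}[Faulty Networks]\label{rem:routing}
Fix $d>1$ and $r\in(1/d,1)$. Let $G\sim\ER(n,d/n)$ be known, and let each of its edges be open independently with probability $r$. Any algorithm, local or not, that finds an open $s$--$t$ path with constant probability makes $\widetilde\Omega(n^{\log(1/r)/\log(d/r)})$ probes. Indeed, form $G^*$ from the open edges by adding each non-edge of $G$ independently, with the probability that makes $D=20\log n$. Then $G$ is a prior as in Corollary~\ref{cor:hall}, probes are verifier queries, and open paths are paths in $G^*$. So Theorem~\ref{thm:lower} applies.
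\end{remark}

\section{Conclusion}

In a sparse random world, the value of a fallible memoryless prior for path finding is summarized by the root of $n\E[\rho^\beta]=1$. Coverage, precision and confidence scores all act through this number. It determines the success probability at each budget and the cost of connecting any number of entities, and a simple two-stage algorithm is optimal up to polylogarithmic factors. A giant component of correct knowledge does not by itself make search cheap. The model must also know which parts of its knowledge are correct.

\textbf{Limitations.} Our bounds match up to $(np/\delta)^{O(1)}$, so they identify the exponent only when $np/\delta=n^{o(1)}$. We have not tried to optimize this factor. The theorems do not cover priors whose nearly certain edges are critical or supercritical. Errors are assumed to be independent across pairs, and the algorithm is assumed to know calibrated confidences. Neither assumption holds exactly for real models.

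\begin{thebibliography}{99}\small
\bibitem{AGJL} N.~Alon, A.~Gr{\o}nlund, S.~F.~J{\o}rgensen and K.~G.~Larsen. Sublinear time shortest path in expander graphs. In \emph{MFCS}, 2024. arXiv:2307.06113.
\bibitem{ABOW} O.~Angel, I.~Benjamini, E.~Ofek and U.~Wieder. Routing complexity of faulty networks. \emph{Random Structures \& Algorithms} 32, 2008. arXiv:math/0407185.
\bibitem{BHH} S.~Bhamidi, R.~van der Hofstad and G.~Hooghiemstra. Universality for first passage percolation on sparse random graphs. \emph{Annals of Probability} 45, 2017.
\bibitem{BHRS} A.~Blum, D.~Hsu, C.~Rashtchian and D.~Saless. Prior knowledge makes it possible: From sublinear graph algorithms to LLM test-time methods. arXiv:2510.16609, 2025.
\bibitem{Cun} W.~H.~Cunningham. Optimal attack and reinforcement of a network. \emph{Journal of the ACM} 32, 1985.
\bibitem{FKSV} A.~Ferber, M.~Krivelevich, B.~Sudakov and P.~Vieira. Finding paths in sparse random graphs requires many queries. \emph{Random Structures \& Algorithms} 50, 2017. arXiv:1505.00734.
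\bibitem{Fuj} S.~Fujishige. Theory of principal partitions revisited. In \emph{Research Trends in Combinatorial Optimization}, Springer, 2009.
\bibitem{HMPSS} N.~Haghtalab, S.~Mackenzie, A.~D.~Procaccia, O.~Salzman and S.~S.~Srinivasa. The provable virtue of laziness in motion planning. In \emph{ICAPS}, 2018. arXiv:1710.04101.
\bibitem{JLR} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{KV} A.~T.~Kalai and S.~S.~Vempala. Calibrated language models must hallucinate. In \emph{STOC}, 2024.
\bibitem{Pol} V.~P.~Polesskii. Lower bounds on full rank probability in random matroids. \emph{Problemy Peredachi Informatsii} 29(4):58--66, 1993.
\bibitem{RW} O.~Riordan and L.~Warnke. The Janson inequalities for general up-sets. \emph{Random Structures \& Algorithms} 46, 2015. arXiv:1203.1024.
\bibitem{SS} S.~Shelah and J.~Spencer. Zero-one laws for sparse random graphs. \emph{Journal of the AMS} 1, 1988.
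\end{thebibliography}

\appendix
\section{Appendix}

We first record some standard properties of $G^*$.

\begin{lemma}\label{lem:facts}
With probability $1-O(n^{-3})$ all of the following hold.
\begin{enumerate}
\item[(i)] Every degree in $G^*$ is at most $3D$.
\item[(ii)] Every set of $u\le n/4$ vertices has at least $u$ neighbors outside itself.
\item[(iii)] At every vertex, the first $\lceil15D\log n\rceil$ retrieval queries reveal all its neighbors.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Chernoff bound, (i) fails with probability at most $ne^{-D}$. If (ii) fails for a set of size $u$, its outside neighbors lie in a second set of size $u$. This has probability at most $n^{2u}(1-p)^{u(n-2u)}\le n^{2u}e^{-uD/2}\le n^{-8u}$, and we sum over $u\geq1$. Given (i), a fixed neighbor of a fixed vertex is missed with probability at most $n^{-5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

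It suffices to prove the second statement. Any of the three query types can be simulated by verifying all pairs at one vertex. When Lemma~\ref{lem:facts}(i) holds, $q$ such simulations produce at most $3Dq$ \textsc{yes} answers. Replacing $q$ by $\lceil3Dq\rceil+1$ changes the bound by a factor $\Lambda^{O(1)}$. Additive errors of $O(n^{-3})$ are harmless, because $(q/M)(q/n)^{1/\beta}\ge1/n$.

So consider an algorithm that \emph{probes} pairs with the verifier, never probes a pair twice, and stops at the latest on its $q$th \textsc{yes}. By averaging, we may take it to be deterministic given the prior. We may also assume $q\le n$, since otherwise the bound exceeds $1$.

\paragraph{Parameters.} Put
\begin{gather*}
\alpha=\beta+\frac1{\log n},\qquad \gamma=\frac{\delta^2}{8\log n},\qquad N=\Big\lceil\frac{12q\log n}{\gamma}\Big\rceil,\qquad K=\frac{\gamma^3n}{10^6N},\\
L'=\frac1\alpha\log\frac K2,\qquad L=L'-\log\frac D\gamma ,
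\end{gather*}
and use these values of $N$ and $L$ in \eqref{eq:potential}. By \eqref{eq:tilt},
\begin{equation}\label{eq:sub}
n\,\E[e^{-\alpha w_f}]=\int e^{-x/\log n}\,d\nu(x)\le1-\delta\big(1-e^{-\delta/\log n}\big)\le1-4\gamma .
\end{equation}
Since $1/\gamma\le\Lambda^2$, $\alpha\geq1$ and $1/\beta-1/\alpha\le1/\log n$, we have
\begin{equation}\label{eq:size}
N\le\Lambda^{O(1)}q
\qquad\text{and}\qquad
e^{-L}=\frac D\gamma\Big(\frac2K\Big)^{1/\alpha}\le\Lambda^{O(1)}\Big(\frac qn\Big)^{1/\beta}.
\end{equation}
If $L<1$, then \eqref{eq:size} makes the theorem trivial. We therefore assume $L\ge1$. Then $1\le L\le L'\le\log n$ and $K\geq2$, and hence $\gamma\ge1/n$.

\paragraph{Small sets with large excess are heavy.} Call a set $F$ of pairs a \emph{core} if no non-terminal has degree $1$ in $F$ and no component of $F$ is a cycle without terminals. The empty set is a core.

\begin{lemma}\label{lem:count}
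Every nonempty core has excess at least $1$. If the $z_f$ are independent nonnegative random variables with $\E[z_f]\le(1-\gamma)/n$, then for every $y\in(0,1)$,
\[
\E\sum_{\substack{F\text{ a core}\\ \ex(F)\le N}}(yK)^{\ex(F)}\prod_{f\in F}z_f\ \le\ (1-y)^{-(M+1)} .
\]
\end{lemma}
\begin{proof}
Let $F$ be a nonempty core of excess $j$. Call its non-terminals of degree at least $3$ \emph{branch vertices}, and let $v$ be their number. Every component contains a terminal or a branch vertex. Cutting $F$ at these vertices splits it into $h\ge1$ paths, which we call \emph{pieces}. The two ends of a piece may coincide. A piece with $\ell$ pairs has $\ell-1$ interior vertices, so $j=h-v$. Counting ends of pieces gives $2h\ge3v$. Hence $v\le2j$ and $h\le3j$, and in particular $j\ge1$.

Let $\Sigma_j$ be the sum of $\E\prod_{f\in F}z_f$ over all cores of excess $j$. Fix $v$, so that $h=v+j$. There are at most $n^v/v!$ choices of branch vertices. We list the $h$ pieces in order, each with a direction, which counts every core at least $h!$ times. At least $3v$ of the $2h$ ends lie at branch vertices, and $2h-3v=2j-v$. So the ends can be placed in at most $4^hv^{3v}(v+M)^{2j-v}$ ways, where $0^0=1$. Summing over the length and the interior vertices of one piece contributes a factor of at most
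\[
\sum_{\ell\ge1}n^{\ell-1}\Big(\frac{1-\gamma}n\Big)^\ell\le\frac1{\gamma n}.
\]
Therefore
\[
\Sigma_j\le\sum_{v=0}^{2j}\frac{n^v}{v!}\cdot\frac{4^{v+j}\,v^{3v}\,(v+M)^{2j-v}}{(v+j)!}\cdot(\gamma n)^{-(v+j)} .
\]
We now use $(v+j)!\ge v!\,j!$, $\ v^{2v}/(v!)^2\le e^{4j}$, $\ v^v(v+M)^{2j-v}\le4^j(j+M)^{2j}$, $\ v+j\le3j$ and $2j+1\le3^j$. These give
\[
\Sigma_j\le\frac1{j!}\Big(\frac{768e^4(j+M)^2}{\gamma^3n}\Big)^j .
\]
For $j\le N$ we have $j+M\le2N$. Also $(j+M)^j/j!\le e^j\binom{j+M}j$, and $1536e^5<10^6$. Hence $\Sigma_j\le\binom{j+M}jK^{-j}$. The empty core contributes $1$, and $\sum_{j\ge0}\binom{j+M}jy^j=(1-y)^{-(M+1)}$.
\end{proof}

Let $\hat w$ and $c$ be functions from pairs to $[0,\infty]$. Call $c$ a \emph{discount} of $\hat w$ if $c_f\ge\hat w_f$ for all but at most $q$ pairs. Call $\hat w$ \emph{tame} if, for every discount $c$ of $\hat w$ and every core $F$,
\begin{equation}\label{eq:tame}
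\ex(F)\le N\ \text{ and }\ c(F)\le L'\ex(F)\qquad\Longrightarrow\qquad|F|\le N/2 .
\end{equation}

\begin{lemma}\label{lem:tame}
If the $\hat w_f$ are independent and $n\E[e^{-\alpha\hat w_f}]\le1-3\gamma$, then $\hat w$ is tame with probability at least $1-n^{-3}$. In particular, this holds for $w$.
\end{lemma}
\begin{proof}
Put $z_f=e^\gamma\max\{e^{-\alpha\hat w_f},n^{-2}\}$. Then $n\E[z_f]\le e^\gamma(1-2\gamma)\le1-\gamma$. Apply Lemma~\ref{lem:count} with $y=1/2$, so that $yK=e^{\alpha L'}$. By Markov's inequality, with probability at least $1-n^{-3}$ every core of excess at most $N$ satisfies
\[
e^{\alpha L'\ex(F)}\prod_{f\in F}z_f\le2^{M+1}n^3 .
\]
For any discount $c$ we have $\prod_{f\in F}z_f\ge e^{\gamma|F|}n^{-2q}e^{-\alpha c(F)}$. If $c(F)\le L'\ex(F)$, it follows that
\[
\gamma|F|\le2q\log n+(M+1)\log2+3\log n\le6q\log n\le\gamma N/2 .\qedhere
\]
\end{proof}

\paragraph{Rigid sets.} The function $F\mapsto|V(F)\setminus R|$ is submodular. So for sets $A,B$ of finite cost and $\lambda\ge0$, the function $g=g_{c,\lambda}$ satisfies
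\begin{equation}\label{eq:super}
g(A\cup B)-g(B)\ge g(A)-g(A\cap B).
\end{equation}
Call $A$ \emph{$(c,\lambda)$-rigid} if $g_{c,\lambda}(A)>g_{c,\lambda}(F)$ for every proper subset $F$ of $A$. A rigid set has $g_{c,\lambda}(A)\geq g_{c,\lambda}(\emptyset)=0$, and so its cost is finite. Every inclusion-minimal maximizer in the definition of $\Gamma_c(\lambda)$ is rigid.

\begin{lemma}\label{lem:rigid}
Fix $c$ and $0\le\lambda\le L'$.
\begin{enumerate}
\item[(a)] If $A$ is rigid, then $\ex(A)\ge\ex(F)+1$ for every $F\subsetneq A$, and $A$ is a core.
\item[(b)] The union of two rigid sets is rigid.
\item[(c)] If $c$ is a discount of a tame function, then any union of rigid sets, each of size at most $N$, has size at most $N/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\lambda(\ex(A)-\ex(F))>c(A\setminus F)\ge0$, and excess is an integer. Deleting the pair at a non-terminal of degree $1$ does not lower the excess. Neither does deleting a cycle component without terminals. So $A$ is a core.

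(b) Let $A,B$ be rigid and $F\subsetneq A\cup B$. By \eqref{eq:super}, $g(F\cup A)-g(F)\ge g(A)-g(A\cap F)\ge0$, and the last inequality is strict unless $A\subseteq F$. In the same way $g(A\cup B)\ge g(F\cup A)$, strictly unless $B\subseteq F\cup A$. The two inclusions cannot both hold.

(c) A rigid set of size at most $N$ is a core that meets the conditions of \eqref{eq:tame}, so its size is at most $N/2$. The union of two such sets is rigid and has size at most $N$, so its size is again at most $N/2$. Continue by induction.
\end{proof}

\paragraph{The effect of one probe.} Suppose the algorithm is about to probe $f$, and let $c$ be its current cost function, as in Section~\ref{sec:lower}. Let $c^0$ and $c^\infty$ be obtained from $c$ by resetting the cost of $f$ to $0$ and to $\infty$. Both are discounts of $w$. Given the prior and the past, the next cost function is $c^0$ with probability $\rho_f=e^{-w_f}$, and it is $c^\infty$ otherwise. Define
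\[
u_f(\lambda)=\Gamma_{c^0}(\lambda)-\Gamma_{c^\infty}(\lambda),\qquad
\pi_f(\lambda)=\min\{1,\rho_fe^{L-\lambda}\}.
\]
For pairs that are never probed, put $u_f\equiv0$. Removing one pair from a set lowers its excess by at most $1$, so $0\le u_f(\lambda)\le\lambda$. If $u_f(\lambda)>0$, then every maximizer for $\Gamma_{c^0}(\lambda)$ contains $f$.

\begin{lemma}\label{lem:drift}
Suppose $w$ is tame. Given the prior and the past, probing $f$ increases $\Psi$ in expectation by at most
\[
Le^{-L}\int_0^L\pi_f(\lambda)\,\one\{u_f(\lambda)>0\}\,d\lambda .
\]
\end{lemma}
\begin{proof}
Write $u=u_f$. The key claim is that, once $u$ is positive, it grows with slope at least $1$:
\begin{equation}\label{eq:slope}
u(\lambda)>0\ \text{ and }\ \lambda\le\lambda'\le L\qquad\Longrightarrow\qquad u(\lambda')\ge u(\lambda)+\lambda'-\lambda .
\end{equation}
Let $A$ and $B$ be inclusion-minimal maximizers for $\Gamma_{c^0}(\lambda)$ and $\Gamma_{c^\infty}(\lambda')$, respectively. By Lemma~\ref{lem:rigid}(c), each has size at most $N/2$, so $|A\cup B|\le N$. We have $f\in A$ and $f\notin B$. Hence $\ex(A)-\ex(A\cap B)\ge1$ by Lemma~\ref{lem:rigid}(a), and $g_{c^0,\lambda}(A\cap B)\le\Gamma_{c^\infty}(\lambda)$. Using \eqref{eq:super},
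\begin{align*}
u(\lambda')&\ge g_{c^0,\lambda'}(A\cup B)-g_{c^0,\lambda'}(B)\\
&\ge g_{c^0,\lambda'}(A)-g_{c^0,\lambda'}(A\cap B)\\
&\ge g_{c^0,\lambda}(A)-g_{c^0,\lambda}(A\cap B)+\lambda'-\lambda
\ \ge\ u(\lambda)+\lambda'-\lambda .
\end{align*}
This proves \eqref{eq:slope}.

If $\rho_f=0$, the probe changes nothing, so assume $w_f<\infty$. Splitting the maximum according to whether the set contains $f$ gives $\Gamma_c=\Gamma_{c^\infty}+(u-w_f)_+$. The expected change of $\Psi$ is therefore
\begin{equation}\label{eq:change}
\int_0^Le^{-(\lambda+w_f)}u(\lambda)\,d\lambda-\int_0^Le^{-\lambda}\big(u(\lambda)-w_f\big)_+\,d\lambda .
\end{equation}
For $0\le\lambda\le L-w_f$, \eqref{eq:slope} gives $u(\lambda)\le(u(\lambda+w_f)-w_f)_+$. After a shift by $w_f$, this part of the first integral is thus at most the second integral. For the remaining $\lambda\in[0,L]$ we have $\rho_fe^{L-\lambda}\le1$, and so $e^{-(\lambda+w_f)}=e^{-L}\pi_f(\lambda)$. Substituting this and $u(\lambda)\le L\,\one\{u(\lambda)>0\}$ into \eqref{eq:change} proves the lemma.
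\end{proof}

\paragraph{Summing over all probes.} The algorithm may make up to $\binom n2$ probes, but only a few of them contribute to the drift.

\begin{lemma}\label{lem:sum}
For each $\lambda\in[0,L]$, we have $\E\sum_f\pi_f(\lambda)\one\{u_f(\lambda)>0\}\le N$. The expectation is over both the prior and $G^*$.
\end{lemma}
\begin{proof}
Given the prior, \emph{mark} each pair $f$ with probability $\pi_f(\lambda)$, independently of the other marks and of $G^*$. The algorithm does not see the marks. The expectation in the lemma equals $\E|J|$, where $J$ is the set of marked pairs with $u_f(\lambda)>0$.

Let $\hat w_f=\min\{w_f,L'-\lambda\}$ if $f$ is marked, and $\hat w_f=w_f$ otherwise. These variables are independent. A pair is marked with probability at most $pe^{L-\lambda}$, and $\alpha\ge1$. So by \eqref{eq:sub},
\[
n\,\E[e^{-\alpha\hat w_f}]\le1-4\gamma+De^{L-\lambda}e^{-(L'-\lambda)}=1-3\gamma .
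\]
By Lemma~\ref{lem:tame}, $\hat w$ is tame with probability at least $1-n^{-3}$. Let $\hat c$ equal $0$ on the pairs found true during the whole run, and $\hat w$ elsewhere. It is a discount of $\hat w$.

Take $f\in J$, with $c^0$ as at the time $f$ was probed. Let $A_f$ be an inclusion-minimal maximizer for $\Gamma_{c^0}(\lambda)$. This set contains $f$, has size at most $N$, and is $(c^0,\lambda)$-rigid. We have $\hat c\le c^0$ on all pairs other than $f$, and $\hat c_f\le L'-\lambda$. So for every $F\subsetneq A_f$, Lemma~\ref{lem:rigid}(a) gives
\begin{align*}
L'\big(\ex(A_f)-\ex(F)\big)&\ge\lambda\big(\ex(A_f)-\ex(F)\big)+L'-\lambda\\
&>c^0(A_f\setminus F)+L'-\lambda\ \ge\ \hat c(A_f\setminus F).
\end{align*}
Thus all the sets $A_f$ with $f\in J$ are $(\hat c,L')$-rigid. Their union contains $J$. If $\hat w$ is tame, then $|J|\le N/2$ by Lemma~\ref{lem:rigid}(c). Hence $\E|J|\le N/2+n^2\cdot n^{-3}\le N$.
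\end{proof}

\paragraph{The initial potential.} The initial cost function is $w$. Fix $\lambda\in[0,L]$. The maximum $\Gamma_w(\lambda)$ is attained at a rigid set, which is a core of excess at most $N$. Apply Lemma~\ref{lem:count} with $z_f=e^{-\alpha w_f}$ and
\[
y=e^{\alpha\lambda}/K=\tfrac12e^{\alpha(\lambda-L')}\le\tfrac12e^{\lambda-L}.
\]
This gives $\E[e^{\alpha\Gamma_w(\lambda)}]\le(1-y)^{-(M+1)}\le e^{2(M+1)y}$. By Jensen's inequality, $\E[\Gamma_w(\lambda)]\le(M+1)e^{\lambda-L}$. Hence $\E[\Psi(w)]\le(M+1)Le^{-L}$.

\paragraph{Completing the proof.} Let $c$ now be the final cost function. Tameness of $w$ depends only on the prior. We may therefore sum Lemma~\ref{lem:drift} over the probes for each tame $w$, average over the prior, and apply Lemma~\ref{lem:sum}:
\begin{equation}\label{eq:final}
\E\big[\Psi(c)\,\one\{w\text{ is tame}\}\big]\le(M+1)Le^{-L}+NL^2e^{-L}\le2NL^2e^{-L}.
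\end{equation}

We may assume that the output connects the terminals and is minimal with this property. It is then a tree $F$ whose leaves are terminals, and hence a core of excess $M-1$. Given the prior and all the answers, the algorithm succeeds with probability $e^{-c(F)}$.

Suppose that $w$ is tame and $c(F)\le L-1$. Then $|F|\le N/2$ by \eqref{eq:tame}, so $\Gamma_c(\lambda)\ge(M-1)(\lambda-c(F))$ for all $\lambda$. Since $\Gamma_c\geq0$, integrating over $[c(F),c(F)+1]$ gives
\[
\Psi(c)\ge(M-1)e^{-c(F)}\int_0^1xe^{-x}\,dx\ge\frac{M-1}4\,e^{-c(F)} .
\]
So whenever $w$ is tame, $e^{-c(F)}\le e^{1-L}+4\Psi(c)/(M-1)$. By \eqref{eq:final} and Lemma~\ref{lem:tame}, the success probability is at most
\[
n^{-3}+e^{1-L}+\frac{8NL^2e^{-L}}{M-1}.
\]
By \eqref{eq:size}, this is at most $\Lambda^{C}(q/M)(q/n)^{1/\beta}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the following form of Janson's inequality, due to Riordan and Warnke \cite[Theorem~1]{RW}. Let $Z$ count how many of finitely many increasing events occur, where the events depend on finitely many independent real random variables. Let $\mu=\E[Z]$, and let $\Delta$ be the sum of $\Pr[A\cap A']$ over ordered pairs of distinct members of the family that are dependent. Then
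\begin{equation}\label{eq:janson}
\Pr[Z=0]\le\exp\Big(-\frac{\mu^2}{2(\mu+\Delta)}\Big).
\end{equation}

By Lemma~\ref{lem:facts}(iii), we may work with neighborhood queries. This costs a factor $O(D\log n)$ in the number of queries and $O(n^{-3})$ in the success probability. By Lemma~\ref{lem:facts}(ii), the searches in Algorithm~\ref{alg:ev} run out of vertices with probability $O(n^{-3})$.

Condition on an outcome of steps 1--3 that produces $S$ and $T$. These steps ignore the prior and examine only pairs that touch $U$. The pairs inside $V\setminus U$, which include all pairs of all routes, therefore keep their original independent law. Put $\tau=\beta^{-1}\log(n/b)$. A route with at least two pairs is plausible exactly when its weight is at most $\tau$. Let $Y$ be the number of plausible routes with at least two pairs. Let $Z$ be the number of plausible routes, of any length, that are entirely true, and let $\mu=\E[Z]$. The algorithm makes at most $b+2a+kY$ queries, and it succeeds if $Z>0$.

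For any set $J$ of pairs inside $V\setminus U$, Markov's inequality and \eqref{eq:beta} give
\begin{equation}\label{eq:light}
\Pr[w(J)\le\tau]\le e^{\beta\tau}\,\E[e^{-\beta w(J)}]=\frac nb\,n^{-|J|}.
\end{equation}
There are at most $abn^{j-1}$ routes with $j$ pairs, so $\E[Y]\le ka$.

\begin{lemma}\label{lem:first}
We have $\mu\ge a(b/n)^{1/\beta}/(16kD)$.
\end{lemma}
\begin{proof}
The claim is that $\mu\ge ab\,e^{(\beta-1)\tau}/(16kDn)$. If $e^{(\beta-1)\tau}\le4kD$, the routes with one pair suffice, since they contribute $abD/n$.

Suppose instead that $e^{(\beta-1)\tau}>4kD$. Let $X_1,\dots,X_k$ be independent with law $\nu$, and let $W_j=X_1+\dots+X_j$. By the definition of $\nu$, a route $P$ with $j$ pairs is true and has weight at most $\tau$ with probability
\[
\E\big[e^{-w(P)}\one\{w(P)\le\tau\}\big]=n^{-j}\,\E\big[e^{(\beta-1)W_j}\one\{W_j\le\tau\}\big].
\]
For $j\le k$ there are at least $ab(n-4b-k)^{j-1}\ge abn^{j-1}/2$ routes with $j$ pairs. Hence
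\begin{equation}\label{eq:renewal}
\mu\ge\frac{ab}{2n}\,\E\sum_{j=1}^ke^{(\beta-1)W_j}\one\{W_j\le\tau\}.
\end{equation}
By \eqref{eq:tilt} and Markov's inequality, with probability at least $3/4$ every $i\le k$ has $e^{(\beta-1)X_i}\le4kD$. By \eqref{eq:tilt} and the Chernoff bound, with probability at least $1-e^{-k\delta/8}\ge3/4$ more than $k\delta/2$ of the $X_i$ are at least $\delta$. In that case $W_k>\log n\ge\tau$.

When both events hold, $W_1\le\tau<W_k$. The last $j$ with $W_j\le\tau$ then satisfies $e^{(\beta-1)W_j}\ge e^{(\beta-1)\tau}/(4kD)$. So the expectation in \eqref{eq:renewal} is at least $e^{(\beta-1)\tau}/(8kD)$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Fix a route $P$, and condition on the confidences and truth values of its pairs. The expected number of other plausible routes that share a pair with $P$ is at most $9k^3$.
\end{lemma}
\begin{proof}
A route with one pair shares it with no other route. By \eqref{eq:light}, it thus suffices to show that $\sum n^{-|P'\setminus P|}\le9k^3b/n$, where the sum is over routes $P'\ne P$ that share a pair with $P$.

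The pairs of $P'\setminus P$ form $h\ge1$ maximal subpaths of $P'$, which we call \emph{detours}. The list of detours, ordered and directed from $S$ to $T$, determines $P'$, because the rest of $P'$ runs along $P$. Summing over the length and the interior vertices of one detour contributes a factor of at most $\sum_{\ell\le k}n^{\ell-1}n^{-\ell}=k/n$. All ends of detours lie on $P$, except that the first detour may start in $S$ and the last may end in $T$.

If $h=1$, at least one end lies on $P$, since $P'$ shares a pair with $P$. The ends can then be chosen in at most $(k+1)(a+b+k+1)\le8k^2b$ ways. If $h\ge2$, they can be chosen in at most $(3kb)^2(2k)^{2h-2}$ ways. Since $b\le n/(100k^3)$, the sum is at most
\[
\frac{8k^3b}n+\frac{9k^3b^2}n\sum_{h\ge2}\Big(\frac{4k^3}n\Big)^{h-1}\le\frac{8k^3b}n+\frac{72k^6b^2}{n^2}\le\frac{9k^3b}n .\qedhere
\]
\end{proof}

The event that a route is plausible and true is increasing in the independent variables $\rho_f\one\{f\in E^*\}$. Routes with no common pair give independent events. By Lemma~\ref{lem:overlap}, $\mu+\Delta\le10k^3\mu$. So \eqref{eq:janson} and Lemma~\ref{lem:first} give
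\begin{equation}\label{eq:x}
\Pr[Z=0]\le e^{-x},\qquad\text{where}\quad x=\frac{\mu}{20k^3}\ge\frac{a\,(b/n)^{1/\beta}}{320k^4D}.
\end{equation}

In both parts below, the chosen $b$ may exceed $n/(100k^3)$. In that case we query all $n\le100k^3b$ vertices instead. This is within the budget, and it succeeds because $G^*$ is connected with probability $1-o(1)$.

\paragraph{Part (a).} Take $a=b=\lceil320k^4Dq\rceil$, so that $x\ge q(q/n)^{1/\beta}$. Abort before step 5 if $Y>1000k^6a$. The number of queries is then at most $\Lambda^{O(1)}q$.

By Markov's inequality, we abort with probability at most $1/1000$. Next, in $\E[ZY]$, separate the second route according to whether it is disjoint from the first, equal to it, or overlapping. Lemma~\ref{lem:overlap} gives $\E[ZY]\le\mu(ka+1+9k^3)\le11k^3a\mu$. Hence
\[
\Pr[Z>0\text{ and we abort}]\le\min\Big\{\frac1{1000},\frac{\E[ZY]}{1000k^6a}\Big\}\le\frac14\min\{1,x\}.
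\]
By \eqref{eq:x}, $\Pr[Z>0]\ge\frac12\min\{1,x\}$. The overall success probability is therefore at least $\frac14\min\{1,q(q/n)^{1/\beta}\}-O(n^{-3})$. The minimum is at least $1/n$, so (a) follows.

\paragraph{Part (b).} Let $\theta=1/(1+\beta)$. Take $a=\lceil960k^4D(n/M)^\theta\log n\rceil$ and $b=Ma$. Since $(1-\theta)/\beta=\theta$, we have $(b/n)^{1/\beta}\ge(M/n)^\theta$, and so $x\ge3\log n$.

Fix a terminal $t$, and run Algorithm~\ref{alg:ev} separately for each other terminal $s$. The search from $t$ is the same in every run, so it is paid for only once. Each run fails with probability $O(n^{-3})$. By a union bound, the returned paths connect all the terminals with probability $1-O(n^{-2})$. The expected number of queries is at most
\[
b+M(2a+k^2a)\le\Lambda^{O(1)}M^{1-\theta}n^\theta .
\]
Stopping at $\log n$ times this bound adds at most $1/\log n$ to the failure probability. \qed

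\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bound is Theorem~\ref{thm:upper}(b). For the lower bound, we may take all queries to be neighborhood queries.

We first show that $M\le\Lambda^2Q_M$. This is clear if $M\le\Lambda^2$, so suppose $M>\Lambda^2$. Call a terminal \emph{weak} if all its pairs have confidence at most $1-\delta$. By fallibility, each terminal is weak with probability at least $(1-1/n)^{n-1}\ge1/e$. So with probability at least $1/e-1/100>0.35$, at least $M/100$ terminals are weak.

Consider an algorithm that makes at most $M/(1000D)$ queries. With probability $1-o(1)$, the true edges it sees touch at most $M/200$ vertices. When both events hold, at least $M/200$ weak terminals have no confirmed edge. A connecting output then contains at least $M/400$ unconfirmed pairs of confidence at most $1-\delta$. Given the prior and the answers, these are all true with probability at most $(1-\delta)^{M/400}=o(1)$. The algorithm thus succeeds with probability at most $0.65+o(1)<2/3$. Hence $Q_M>M/(1000D)\ge M/\Lambda^2$.

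Now apply Theorem~\ref{thm:lower} with $q=\max\{Q_M,M\}\le\Lambda^2Q_M$. It gives $q^{1+1/\beta}\ge\Lambda^{-O(1)}Mn^{1/\beta}$. Raising both sides to the power $\beta/(1+\beta)$ proves the bound. \qed

\subsection{Proof of Corollary~\ref{cor:hall}}\label{app:hall}

Edges of $G$ have confidence $r$. Non-edges have confidence $\rho_0=p(1-\eta)/(1-d/n)\le2p\le n^{-1/2}$. So the prior is $\delta$-fallible with $\delta=\min\{1/2,1-r\}$, and $\Lambda$ is polylogarithmic. Put
\[
\phi(x)=n\E[\rho^x]=dr^x+(n-d)\rho_0^x,\qquad
\beta_0=\max\Big\{1,\frac{\log d}{\log(1/r)}\Big\},\qquad
\varepsilon=\frac{6\log\Lambda}{\log n}.
\]
Then $\theta=1/(1+\beta_0)$ and $dr^{\beta_0}\le1$. Either $\beta_0=1$ and $\phi(\beta_0)=D$, or $dr^{\beta_0}=1$. In both cases $\phi(\beta_0)\ge1$. Since $(n-d)\rho_0\le D$, and $\varepsilon\le1$ for large $n$,
\[
\phi(\beta_0+\varepsilon)\le r^\varepsilon+Dn^{-\varepsilon/2}\le1-\delta\varepsilon+\delta\Lambda^{-2}<1 .
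\]
Hence $\beta_0\le\beta\le\beta_0+\varepsilon$. So $n^{1/(1+\beta)}$ is within a factor $n^\varepsilon=\Lambda^6$ of $n^\theta$, and Theorem~\ref{thm:main} with $M=2$ completes the proof. \qed

\section{Future Directions}

\subsection{Empirical Directions}

The exponent $\beta$ can be estimated without running any search. One samples entities, elicits calibrated confidences for their candidate relations, and finds the power at which these sum to one per entity on average. It would be informative to test whether this estimate predicts the slope $1+1/\beta$ of multi-hop accuracy against the retrieval budget on a logarithmic plot.

\subsection{Theoretical Directions}

Lemma~\ref{lem:drift} uses no randomness in the prior beyond tameness, so it applies to any locally sparse prior with independent errors. Priors with many short cycles need not be tame, and in them a false fact may be repaired by a short detour. Which structured priors admit polylogarithmic search at a constant hallucination rate? It is also open how the law changes when errors are correlated, or when $np$ is polynomial in $n$. Finally, for constant $d$ and $r$ with $1/d<r<1$, we do not know whether the logarithmic factors in Corollary~\ref{cor:hall} can be removed when the verifier is available.

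\end{document}
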